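# Sharp Volume Bounds for Optimal Transport Conformal Prediction with a Learned Ground Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) conformal prediction pulls a reference ball back through a transport map. Recent work shrinks the resulting set by learning a Mahalanobis ground cost. We determine how this set compares with the smallest set of the same coverage, for all log-concave score laws in all dimensions. At any fixed level, the learned metric attains the minimum root volume up to a dimension-free constant. The inverse square root of the covariance already does so, and the full-conformal procedure with a radial grid achieves this from order $d^2$ calibration points. The Euclidean cost has no such guarantee. With the spherical uniform reference, it can lose a factor of order $d/\log d$, even for elliptical laws. With the Gaussian reference, its worst-case loss is exactly of order $\log d$. This last result rests on a sharp Jacobian estimate for Brenier maps that is uniform over all ground metrics.

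## 1 Introduction

Multivariate conformal prediction turns a residual score $S=Y-\widehat\mu(X)\in\mathbb R^d$ into a prediction set with coverage $1-\alpha$. OT-based conformal prediction (OTCP) transports the score law $P$ to a radial reference law $Q$ and accepts the scores that land in a central ball. Coverage holds for any ground cost, so the cost can be chosen to make the set small.

Zhang et al. (2026) pursue this idea with the costs $c_M(s,u)=(s-u)^\top M(s-u)$, where $M\succ0$. Their method, MV-OTCP, minimizes the volume $\mathcal J(M)$ of the accepted region over $M$. For an elliptical law with covariance $\Sigma$ and nonincreasing generator, they show that $M\propto\Sigma^{-1/2}$ recovers the highest-density region. For other laws, their guarantees compare the method with the best Mahalanobis metric, whose own efficiency is not known.

The natural benchmark is the minimum volume over all measurable sets. We therefore study
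$$
\mathcal V=\inf\{|A|:P(A)\ge1-\alpha\},\qquad 
\rho(P,Q,M)=\left(\frac{\mathcal J(M)}{\mathcal V}\right)^{1/d}\ge1 ,
$$
where $|A|$ is Lebesgue measure. The ratio $\rho$ is the dilation of the optimal set that has the same volume as the OT set. We measure how poorly a metric fits the score law by
$$
\Delta(M)=\log\frac{\det(M\Sigma M)^{1/d}}{\lambda_{\min}(M\Sigma M)}\ge0 ,
$$
which vanishes exactly when $M\propto\Sigma^{-1/2}$.

We make three contributions.

- **Learning the metric is optimal up to a constant.** For every log-concave law, $\rho\le C\{\log(1/\alpha)+\Delta(M)\}$. We also prove an oracle inequality for arbitrary laws and a finite-sample guarantee with polynomial sample size.
- **The loss from a fixed metric is unbounded.** For the spherical uniform reference, the linear dependence on $\Delta(M)$ is sharp. For the Gaussian reference, we find the order of the worst-case loss for every $d$ and $\alpha$.
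- **A Jacobian estimate holds uniformly over metrics.** The map from the Gaussian to a log-concave density $f$ sends $u$ to a point where $\log(\|f\|_\infty/f)\le\|u\|^2/2+Cd\log(d+\|u\|^2)$. The order $d\log d$ cannot be improved.

For fixed $\alpha$, the worst-case values of $\rho$ over log-concave laws are as follows.

| Ground metric | Spherical uniform reference | Gaussian reference |
|---|---|---|
| Learned | $\Theta(1)$ | $\Theta(1)$ |
| Mismatch $\Delta\le d/\log d$ | $\Theta(1+\Delta)$ | $O(1+\min\{\Delta,\log d\})$ |
| Euclidean, any covariance | $\Omega(d/\log d)$ | $\Theta(\log d)$ |

## 2 Related work

**Volume of OT prediction sets.** Transport-based quantile regions were introduced by Chernozhukov et al. (2017) and Hallin et al. (2021). They were conformalized by Thurin et al. (2025), Klein et al. (2025) and Ndiaye (2025). Kondratyev et al. (2025) prove volume optimality when the Jacobian of the map is radial, and Zhang et al. (2026) treat elliptical laws. Both results require an exact symmetry, which ours do not. Root-volume ratios are also the criterion of Gao et al. (2025), who study other classes of confidence sets.

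**Estimates for Brenier maps.** Colombo and Fathi (2021) show that the map from the Gaussian to an isotropic log-concave law has norm at most $C(d+\|u\|^2)$. After whitening, this gives $\rho=O(\sqrt d)$. Lemma A.2 adapts their monotonicity argument, replacing Euclidean balls by polar bodies.

Gwóźdź (2026), answering a question of Kolesnikov (2011), bounds directional second derivatives of the potential by the widths of the target's support. That bound gives no information for unbounded support. Lemma A.3 is a local counterpart, proved by a maximum principle in the manner of Pogorelov (1971) and Caffarelli (2000). Our Gaussian lower bound uses the Knothe limit of Carlier et al. (2010).

## 3 Volume optimality of the learned metric

### 3.1 Recap of MV-OTCP

Throughout, $d\ge2$, $0<\alpha\le1/2$ and $\ell=\log(1/\alpha)$. The letters $c,C$ denote positive universal constants that may change between occurrences. The Euclidean unit ball is $B$, and $\omega_d=|B|$. Score laws have finite second moments.

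We consider two references. The spherical uniform law $Q_{\rm sph}$ has a uniform direction and an independent $\operatorname{Unif}(0,1)$ radius. The Gaussian law is $Q_{\rm gau}=N(0,I)$. In each case, $q$ is defined by $Q(qB)=1-\alpha$.

The cost $c_M$ equals $-2\langle Ms,u\rangle$ up to terms fixed by the marginals. Let $g$ be the convex Brenier potential with $(\nabla g)_\#Q=M_\#P$. Then the transport map is $T_M(s)=\nabla g^*(Ms)$, and we define
$$
\mathcal A_M=M^{-1}\partial g(qB),\qquad \mathcal J(M)=|\mathcal A_M| .
$$
The region $\mathcal A_M$ equals $T_M^{-1}(qB)$ up to a null set. The population prediction set is $\widehat\mu(x)+\mathcal A_M$. Rescaling $M$ has no effect, and
$$
\rho(P,Q,M)=\rho(M_\#P,Q,I).\tag{1}
$$

### 3.2 Population oracle inequalities

The first result makes no shape assumption on $P$. Put $\varepsilon_Q=\alpha^d$ for $Q_{\rm sph}$ and $\varepsilon_Q=\alpha^4$ for $Q_{\rm gau}$.

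**Theorem 3.1 (Arbitrary score laws).** *For every convex body $K$ there is a metric $M_K\succ0$ such that, for both references and every $P$ with $P(K)\ge1-c^d\varepsilon_Q$,*
$$
\mathcal J(M_K)\le C^d|K| .
$$

The metric $M_K$ comes from the Milman ellipsoid of $K-K$. The mass outside $K$ may be placed arbitrarily. For log-concave laws, the comparison extends to all sets with coverage $1-\alpha$.

**Theorem 3.2 (Log-concave score laws).** *Let $P$ have a log-concave density. For both references and every $M\succ0$,*
$$
\rho(P,Q,M)\le C\{\ell+\Delta(M)\}.
$$
*In particular, $\rho(P,Q,\Sigma^{-1/2})\le C\ell$. Moreover, $\inf_M\rho(P,Q_{\rm gau},M)\le C$ for every $\alpha$.*

The MV-OTCP target inherits the bound $C\ell$ whenever its search class contains a multiple of $\Sigma^{-1/2}$. Applying the theorem to conditional score laws gives the same conclusion for the individualized target of Zhang et al. (2026).

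### 3.3 Finite-sample guarantee

We use the radial grid of Ndiaye (2025), which Zhang et al. (2026) also use in their experiments. Write $n+1=n_Rn_S+n_o$. Draw independent uniform directions $\theta_1,\dots,\theta_{n_S}$, independently of the data. The grid consists of the points $(k/n_R)\theta_j$, for $1\le k\le n_R$, and $n_o$ copies of the origin.

The $n$ calibration scores and a trial score are optimally assigned to this grid under $c_{\widehat M}$. The trial response belongs to $\widehat{\mathcal C}(x)$ if its assigned radius is at most the empirical $(1-\alpha)$-quantile of the grid radii.

**Theorem 3.3 (Polynomial sample size).** *Let the calibration scores be i.i.d. with a log-concave density, and suppose*
$$
\max\{Cd^2,\sqrt n\}\le n_S\le\alpha(n+1).
$$
*Let $\widehat M=\widehat\Sigma^{-1/2}$, where $\widehat\Sigma$ is fixed before calibration and $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$. With probability at least $1-C/n$, for all $x$,*
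$$
\left(\frac{|\widehat{\mathcal C}(x)|}{\mathcal V}\right)^{1/d}\le C\left(1+\frac{\log n}{\sqrt d}\right).
$$

At a fixed level, order $d^2$ calibration points therefore give a dimension-free ratio.

## 4 The loss from a fixed metric

By (1), any fixed metric has the same worst case over log-concave laws as the Euclidean one.

### 4.1 Spherical uniform reference

**Theorem 4.1 (Sharp dependence on the mismatch).** *Let $p\in\{1,2\}$, $\alpha\ge e^{-d}$ and $0\le\Delta\le d/\log d$. There is an elliptical law with density proportional to $\exp(-\|As\|^p)$ such that $\Delta(I)=\Delta$ and*
$$
\rho(P,Q_{\rm sph},I)\ge c\,\Delta^{1/p}.
$$

For these laws the optimal metric gives $\rho=1$. The case $p=1$ matches Theorem 3.2 and shows that learning can reduce root volume by a factor of order $d/\log d$. The case $p=2$ shows that the gain is unbounded even for Gaussian scores.

### 4.2 Gaussian reference

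For the Gaussian reference, the loss has a bound that does not depend on the mismatch. This follows from a pointwise estimate.

**Theorem 4.2 (Metric-free density bound).** *Let $Q=Q_{\rm gau}$, and let $P$ have an upper semicontinuous log-concave density $f$. For every $M\succ0$, $u\in\mathbb R^d$ and $s\in M^{-1}\partial g(u)$,*
$$
\log\frac{\|f\|_\infty}{f(s)}\le\frac{\|u\|^2}{2}+Cd\log(d+\|u\|^2).
$$

Equivalently, the Jacobian determinant of the map from $Q$ to $P$ is almost everywhere at most $(d+\|u\|^2)^{Cd}/\|f\|_\infty$. This is the determinant that MV-OTCP integrates.

**Theorem 4.3 (Exact worst-case order).** *For every log-concave $P$ and every $M\succ0$,*
$$
\rho(P,Q_{\rm gau},M)\le1+C\,\frac{d\log(d+\ell)}{d+\ell}.
$$
*Conversely, for every $d$ and $\alpha$ there is a log-concave $P$ with*
$$
\rho(P,Q_{\rm gau},I)\ge c\,\frac{d\log d}{d+\ell}.
$$

Since $d\log(d+\ell)\le d\log d+\ell$, the worst case has order $1+d\log d/(d+\ell)$, uniformly in $d$ and $\alpha$. The same example shows that the term $d\log d$ in Theorem 4.2 is necessary.

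## 5 Discussion

For log-concave scores, learning the ground metric replaces an unbounded loss by a dimension-free one. Whitening achieves this order, so further optimization of $M$ can improve only the constant. The reference also matters: the Gaussian is far less sensitive to a poor metric than the spherical uniform.

Two questions remain open. We do not determine the best constant in Theorem 3.2. For the spherical uniform reference, we have no upper bound that is uniform over all metrics.

## Appendix A: Proofs

### A.1 Auxiliary results

We use the following published results.

- **(F1)** For a symmetric convex body $D$, some linear map $A$ satisfies $|AD|=\omega_d$ and $|AD+B|\le C^d\omega_d$ (Milman, 1986).
- **(F2)** For such $D$, the polar body satisfies $|D||D^\circ|\ge c^d\omega_d^2$ (Bourgain and Milman, 1987).
- **(F3)** For a convex body $K$, we have $|K-K|\le4^d|K|$ (Rogers–Shephard). Also, $K-K$ lies in a centered ellipsoid of volume at most $d^{d/2}|K-K|$ (John).
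- **(F4)** A log-concave density with covariance $\Sigma$ satisfies $\|f\|_\infty\sqrt{\det\Sigma}\le C^d$ (Klartag and Lehec, 2025).
- **(F5)** A centered isotropic log-concave vector satisfies $\mathbb P\{\|Z\|>C(\sqrt d+t)\}\le e^{-t}$ for $t\ge0$ (Paouris, 2006).
- **(F6)** Suppose $V$ is smooth and $\eta I\preceq D^2V\preceq\eta^{-1}I$. Then the Brenier potential from $Q_{\rm gau}$ to the law proportional to $e^{-V}$ is smooth, with $\eta^{1/2}I\preceq D^2g\preceq\eta^{-1/2}I$ (Caffarelli, 2000; Cordero-Erausquin and Figalli, 2019).
- **(F7)** Let $P,Q$ have densities and finite second moments, and let $M_\eta=\operatorname{diag}(1,\eta,\dots,\eta^{d-1})$. As $\eta\downarrow0$, $T_{M_\eta}$ converges in $L^2(P)$ to the Knothe map, which matches the conditional quantiles of coordinates $1,\dots,d$ in turn (Carlier et al., 2010, Theorem 2.1).

For an upper semicontinuous log-concave density, write
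$$
f=\|f\|_\infty e^{-V},\qquad K_t=\{V\le t\}.
$$
Then $V\ge0$ is convex and vanishes at a mode $x_0$.

**Lemma A.1 (Level sets).** *For $0<s\le t$:*

1. *$K_t-x_0\subset(t/s)(K_s-x_0)$ and $|K_s|\le e^s/\|f\|_\infty$.*
2. *$P(V>t)\le2^de^{-t/2}$. Hence $\mathcal V\le|K_{2(d+\ell)}|$.*
3. *$\mathcal V\ge1/(2\|f\|_\infty)$ and $|K_t|\le(t/s)^d(1+2\alpha e^s)\mathcal V$.*

*Proof.* Part 1 follows from convexity and $\int f=1$.

Since $V((x+x_0)/2)\le V(x)/2$, we have $\int e^{-V/2}\le2^d\int e^{-V}$. Markov's inequality gives part 2.

If $P(A)\ge1-\alpha$, then $|A|\ge1/(2\|f\|_\infty)$ and $|K_s\setminus A|\le\alpha e^s/\|f\|_\infty\le2\alpha e^s|A|$. Together with part 1, this gives part 3. ∎

For $Q_{\rm gau}$, Chernoff's bound gives $(1-\eta)q^2/2\le\ell+(d/2)\log(1/\eta)$ for $0<\eta<1$. Taking $\eta=1/2$ and then $\eta=1/(d+\ell)$ yields
$$
q^2\le4\ell+2d,\qquad q^2/2\le\ell+Cd\log(d+\ell).\tag{2}
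$$

**Lemma A.2 (Localization).** *Let $D$ be a symmetric convex body with $rB\subset D$ and $|D|\le\kappa^d|rB|$. If $P(z+D)\ge1-(c/\kappa)^d\varepsilon_Q$, then $\mathcal A_I\subset z+2D$.*

*Proof.* Translate so that $z=0$. Put $W=rD^\circ\subset B$. By (F2), $|W|\ge(c/\kappa)^d\omega_d$.

Let $\|u\|\le q$ and $x\in\partial g(u)$. Write $\|\cdot\|_D$ for the norm with unit ball $D$, and choose $v\in W$ with $\langle x,v\rangle=r\|x\|_D$. The set $W'=(3v+W)/4$ lies in $W$, and
$$
\langle x,w\rangle\ge r\|x\|_D/2\qquad\text{for all }w\in W'.
$$

For $Q_{\rm sph}$ take $\delta=\alpha$. Then $u+\delta W'\subset B$, where the reference density is at least $1/(d\omega_d)$. For $Q_{\rm gau}$ take $\delta=\sqrt d$. By (2), the density on $u+\delta W'$ is at least $(2\pi)^{-d/2}e^{-q^2-d}\ge c^d\alpha^4$, and $\delta^d\omega_d\ge1$. In both cases, for a small enough universal $c$,
$$
Q(u+\delta W')>(c/\kappa)^d\varepsilon_Q\ge P(D^c).
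$$

Thus $x'=\nabla g(u+\delta w)\in D$ for some $w\in W'$. Monotonicity of $\partial g$ gives
$$
r\|x\|_D/2\le\langle x,w\rangle\le\langle x',w\rangle\le r .\qquad∎
$$

### A.2 Proof of Theorem 3.1

Apply (F1) to $K-K$. By polar decomposition, the linear map can be taken to be a matrix $M\succ0$. The body $D=M(K-K)+B$ contains $B$ and a translate of $MK$, and $|D|\le C^d\omega_d$.

Lemma A.2 applied to $M_\#P$ gives
$$
\mathcal J(M)\le\frac{2^d|D|}{\det M}\le C^d|K-K| .
$$
Now use (F3). ∎

### A.3 Proof of Theorem 3.2

By (1), we may take $M=I$. Let $\mu$ be the mean of $P$. Put $\Delta=\Delta(I)$, $K=K_{6d}$ and $\mathcal E=\sqrt d\,\Sigma^{1/2}B$.

**Step 1: Cover the level set.** Let $A=K\cap(\mu+2\mathcal E)$. Markov's inequality and Lemma A.1 give $P(A)\ge1/2$, so $|K|/|A|\le2e^{6d}$.

Take a maximal family of points $x_i\in K$ with $x_i-x_j\notin4\mathcal E$ for $i\ne j$. The sets $(x_i+A)/2$ are disjoint subsets of $K$, so the family has at most $C^d$ members. By maximality, the sets $x_i+4\mathcal E$ cover $K$. Hence
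$$
D_0=K-K+\mathcal E\qquad\text{satisfies}\qquad|D_0|\le C^d|\mathcal E| .
$$

**Step 2: Localize the region.** With $r=\sqrt{d\lambda_{\min}(\Sigma)}$, we have $rB\subset D_0$ and $|\mathcal E|=e^{d\Delta/2}|rB|$. Every dilate of $D_0$ therefore meets the geometric condition of Lemma A.2 with $\kappa=Ce^{\Delta/2}$.

For $L\ge1$, Lemma A.1 gives
$$
P(x_0+LD_0)\ge P(K_{6dL})\ge1-e^{-2dL}.
$$
Since $\varepsilon_Q\ge\alpha^{2d}$ and $\ell\ge\log2$, Lemma A.2 applies with $L=C(\ell+\Delta)$. Thus
$$
\mathcal J(I)\le|2LD_0|\le(CL)^d\sqrt{\det\Sigma}.
$$
By (F4) and Lemma A.1, $\sqrt{\det\Sigma}\le C^d\mathcal V$. This proves the first claim.

**Step 3: Remove the dependence on the level.** For $Q_{\rm gau}$, Theorem 3.1 applies to $K_t$ with $t=C(d+\ell)$. Lemma A.1 with $s=d+\ell$ gives $|K_t|\le C^d\mathcal V$. ∎

### A.4 Proof of Theorem 3.3

Put $Z_i=\widehat M(S_i-\mu)$ and $b=\max_{i,j}|\langle Z_i,\theta_j\rangle|$. Ndiaye (2025) observed that the outer shell of the grid keeps the accepted set bounded. Step 1 quantifies this.

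**Step 1: Compare with the outer shell.** Since $n_S\le\alpha(n+1)$, the points $\theta_j$ are rejected. Let $s$ be an accepted trial score, assigned to $u=r\theta_k$ with $0\le r<1$. Put $z=\widehat M(s-\mu)$.

Each $\theta_j$ is assigned a calibration score, with index $i(j)$. Exchanging two destinations cannot lower the cost, so
$$
\langle z,\theta_j-r\theta_k\rangle\le\langle Z_{i(j)},\theta_j-r\theta_k\rangle .
$$
The case $j=k$ gives $\langle z,\theta_k\rangle\le b$. It follows that $\langle z,\theta_j\rangle\le3b$ for every $j$.

**Step 2: Control the random directions.** For a unit vector $v$, the standard cap estimates are
$$
c_1e^{-C_1dt^2}\le\mathbb P\{\langle v,\theta_1\rangle\ge t\}\le e^{-dt^2/2},
$$
where the lower bound holds for $0\le t\le1/2$. Let $\tau=\sqrt{\min\{\log n,d\}/d}$. A union bound and (F5) give, with probability at least $1-C/n$,
$$
b\le3\tau\max_i\|Z_i\|\le C\tau(\sqrt d+\log n).
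$$

Choose a universal $c_0$ so small that a cap of height $2c_0\tau$ has probability at least $c_1n^{-1/8}\ge c_1n_S^{-1/4}$. The sphere has a $c_0\tau$-net with at most $(Cd)^{d/2}$ points. The probability that one of the corresponding caps contains no $\theta_j$ is at most
$$
(Cd)^{d/2}\exp(-c_1n_S^{3/4})\le C/n ,
$$
by the lower bounds on $n_S$. Outside this event, $\max_j\langle z,\theta_j\rangle\ge c_0\tau\|z\|$ for all $z$.

**Step 3: Bound the volume.** On these events, every accepted score has $\|z\|\le C(\sqrt d+\log n)$. Therefore
$$
|\widehat{\mathcal C}(x)|\le C^d(1+\log n/\sqrt d)^d\sqrt{\det\Sigma}.
$$
Conclude with (F4) and Lemma A.1. ∎

### A.5 Proof of Theorem 4.1

Since $\rho\ge1$, we may assume that $\Delta$ exceeds a large universal constant. Put
$$
k=\lceil d/\log\Delta\rceil<d,\qquad \lambda=e^{\Delta d/(2k)}\le e^d,\qquad L=(\Delta/16)^{1/p}\ge6 .
$$
For $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$, let
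$$
\nu(x)=(\|x'\|^2/\lambda^2+\|x''\|^2)^{1/2},\qquad V=d\,\nu^p,\qquad f\propto e^{-V}.
$$
Then $\Delta(I)=(2k/d)\log\lambda=\Delta$.

Write $T_I=\nabla\psi$, where $\psi$ is convex and 1-Lipschitz with $\psi(0)=0$. By uniqueness, $\psi$ is invariant under $O(k)\times O(d-k)$. In particular, $\psi\ge0$.

**Step 1: Find a wide set on which $\psi$ is small.** Let $F=\{\|T_I\|\le1/\lambda,\ \nu\le6\}$. By Lemma A.1,
$$
P(F)\ge1/\lambda-e^{-2d}\ge e^{-d}/2 .
$$
On $F$ we have $\psi(x)\le\langle x,T_I(x)\rangle\le6$. Put $a=\sup_F\|x'\|\le6\lambda$. Convexity and symmetry give $\psi(x',0)\le6$ whenever $\|x'\|\le a$.

Since $F\subset\{\|x'\|\le a,\ \|x''\|\le6\}$,
$$
\|f\|_\infty\,a^k\,6^{d-k}\omega_k\omega_{d-k}\ge e^{-d}/2 .\tag{3}
$$
We also have $\omega_k\omega_{d-k}\le2^{d/2}\omega_d$ and $\|f\|_\infty\le e^d/|K_d|=e^d/(\lambda^k\omega_d)$. Hence $a^k\ge c^de^{\Delta d/2}$.

Let $E=\{\|x'\|\le a/2,\ \|x''\|\le L\}$. By (3),
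$$
\|f\|_\infty|E|\ge c^dL^{d-k}.\tag{4}
$$

**Step 2: Show that half of $E$ is accepted.** For $x\in E$ and $\|v\|\le a/2$,
$$
\langle\nabla_{x'}\psi(x),v\rangle\le\psi(x'+v,x'')\le6+L\le2L .
$$
Thus $\|\nabla_{x'}\psi\|\le4L/a$ almost everywhere on $E$.

Let $E_0=\{x\in E:\|T_I(x)\|>1/2\}$. The reference density is at most $2^d/\omega_d$ outside $B/2$, so
$$
P(E_0)\le C^d(L/a)^k\le(CL)^de^{-\Delta d/2}.
$$
On $E$ we have $\nu\le2L$, and so $V\le\Delta d/4$. Therefore
$$
\|f\|_\infty|E_0|\le(CL)^de^{-\Delta d/4}.
$$
For large $\Delta$, (4) now gives $|E_0|\le|E|/2$. As $q\ge1/2$, we obtain $\mathcal J(I)\ge|E|/2$.

**Step 3: Compare volumes.** Since $\ell\le d$, Lemma A.1 gives $\mathcal V\le e^{4d}/\|f\|_\infty$. By (4), $\rho\ge cL^{1-k/d}$. Finally, $L^{k/d}\le\Delta^{1/\log\Delta+1/d}\le e^2$. ∎

### A.6 Proof of Theorem 4.2

The claim is unchanged when $P$ is replaced by $M_\#P$ and $M$ by $I$, so take $M=I$. Suppose first that $V$ satisfies the hypotheses of (F6). The Monge–Ampère equation is
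$$
\log\det D^2g(u)=V(\nabla g(u))-\|u\|^2/2-\log\{(2\pi)^{d/2}\|f\|_\infty\}.\tag{5}
$$

**Lemma A.3 (Directional estimate).** *Under the hypotheses of (F6), for every $u_0$ and every unit vector $e$,*
$$
g_{ee}(u_0)\le C(d+\|u_0\|^2)\,h,\qquad h=g(u_0+e)+g(u_0-e)-2g(u_0).
$$

*Proof.* Let $H=D^2g$ and define
$$
\mathcal L\phi=\operatorname{tr}(H^{-1}D^2\phi)-\langle\nabla V(\nabla g),\nabla\phi\rangle,\qquad
\Gamma=H^{-1/2}(\partial_eH)H^{-1/2}.
$$
Differentiating (5) once and twice, and using convexity of $V$, gives
$$
\mathcal Lg_e=-\langle u,e\rangle,\qquad \mathcal Lg_{ee}\ge\|\Gamma\|_F^2-1 .
$$
Moreover, $\langle H^{-1}\nabla g_{ee},\nabla g_{ee}\rangle=\|\Gamma H^{1/2}e\|^2\le\|\Gamma\|_F^2\,g_{ee}$. Hence
$$
\mathcal L\log g_{ee}\ge-1/g_{ee}.
$$

Define
$$
\beta(u)=\frac{g(u_0)-g(u)-\langle\nabla g(u),u_0-u\rangle}{h},\qquad
y(u)=\frac{g_e(u)-\frac12\{g(u_0+e)-g(u_0-e)\}}{h}.
$$
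Then $\beta\ge0$, and direct differentiation gives $h\mathcal L\beta=d-\langle u,u-u_0\rangle$. The tangent plane of $g$ at $u$ lies below $g$ at $u_0\pm e$. This says that $|y|\le\beta+1/2$, and so
$$
\sqrt{1+y^2}\le\beta+3/2 .\tag{6}
$$

Consider
$$
F=\log g_{ee}+\sqrt{1+y^2}-2\beta .
$$
By (F6), $g_{ee}$ is bounded and $\beta\to\infty$ at infinity. By (6), $F$ attains its maximum at some point $u$. At this point, put $a=g_{ee}/h$. Then
$$
0\ge h\mathcal LF\ge-\frac1a+\frac{a}{(1+y^2)^{3/2}}-\|u\|-2d+2\langle u,u-u_0\rangle .
$$
We have $\|u\|-2\langle u,u-u_0\rangle\le1+\|u_0\|^2$. Treating $a\le1$ and $a>1$ separately, we find
$$
a\le(2d+2+\|u_0\|^2)(\beta+3/2)^3 .
$$

Finally, $\beta(u_0)=0$, so
$$
g_{ee}(u_0)\le\exp F(u_0)\le\exp F(u)\le ha\exp(3/2-\beta).
$$
The function $(\beta+3/2)^3\exp(-\beta)$ is bounded on $[0,\infty)$, which proves the lemma. ∎

**Step 1: Bound the determinant by a level set.** Let
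$$
t(R)=\max\Big\{d,\ \sup_{\|u\|\le R}V(\nabla g(u))\Big\},\qquad K=K_{t(R+1)}.
$$
Fix $\|u\|\le R$. The second difference in Lemma A.3 is at most $g_e(u+e)-g_e(u-e)$. It is therefore at most the width $w_K(e)$ of $K$ in direction $e$.

Let $e_1,\dots,e_d$ be the principal axes of the ellipsoid in (F3). By (F3) and Lemma A.1 with $s=d$,
$$
\prod_iw_K(e_i)\le\frac{d^{d/2}4^d|K|}{\omega_d}\le\frac{\{Ct(R+1)\}^d}{\|f\|_\infty}.
$$
Hadamard's inequality gives $\det D^2g\le\prod_ig_{e_ie_i}$. Lemma A.3 and (5) now yield
$$
t(R)\le R^2/2+d\log\{C(d+R^2)\,t(R+1)\}.\tag{7}
$$

**Step 2: Close the recursion.** By (F6), $\Lambda=\sup_{R\ge0}t(R)/(d+R^2)$ is finite. Since $t(R+1)\le2\Lambda(d+R^2)$, (7) implies
$$
t(R)\le R^2/2+d\log(C\Lambda)+2d\log(d+R^2).
$$
Divide by $d+R^2$ and use $d\log(d+R^2)\le d\log d+R^2$. This gives $\Lambda\le C+\log\Lambda+2\log d$, so $\Lambda\le C\log d$. Substituting back proves the theorem under (F6), with constants independent of $\eta$.

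**Step 3: Remove smoothness.** For general $f$, let $\varphi_j$ be the $N(0,I/j)$ density and set
$$
f_j(x)\propto(f*\varphi_j)(x)\,e^{-\|x\|^2/(2j)}.
$$
The corresponding $V_j$ is smooth, with $I/j\preceq D^2V_j\preceq(j+1)I$. Also, $f_j\to f$ almost everywhere and in $L^1$.

By stability of transport maps (Villani, 2009, Corollary 5.23), $\nabla g_j\to\nabla g$ almost everywhere along a subsequence. We have $\liminf\|f_j\|_\infty\ge\|f\|_\infty$. Upper semicontinuity gives $\limsup f_j(x_j)\le f(x)$ whenever $x_j\to x$. Hence the bound holds at $\nabla g(u)$ for almost every $u$.

The gradient is continuous on its domain, and $\partial g(u)$ is the closed convex hull of limits of nearby gradients (Rockafellar, 1970, Theorems 25.5 and 25.6). Since $V$ is convex and lower semicontinuous, the bound holds for every subgradient. ∎

### A.7 Proof of Theorem 4.3

**Step 1: Prove the upper bound.** By Theorem 4.2 and (2), $\mathcal A_M\subset K_t$ with $t=\ell+Cd\log(d+\ell)$. Lemma A.1 gives
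$$
\rho\le(t/s)(1+2\alpha e^s)^{1/d}\qquad\text{for }0<s\le t .
$$
If $\ell\le d$, take $s=d$ to obtain $\rho\le C\log(d+\ell)$. If $\ell>d$, take $s=\ell-\log\ell\ge\ell/2$ to obtain $\rho\le1+Cd\log(d+\ell)/\ell$. Both cases give the stated bound.

**Step 2: Construct the example.** Since $\rho\ge1$, we may assume that $d$ is large. Let $N=\lfloor\sqrt d\rfloor$, and choose integers $n_1,\dots,n_N\in[N,N+3]$ with sum $d+1$. Write $H_j=\sum_{i\le j}1/i$ and set
$$
v_1=0,\qquad v_{i+1}=v_i+NH_{N-i}/2\quad(1\le i<N).
$$
The increments decrease, and $v_N\ge cN^2\log N$. Therefore, for $j>i$,
$$
v_j-v_i\le(j-i)NH_{N-i}/2,\qquad v_j\ge c(j-1)N\log N .\tag{8}
$$

Order the coordinates of $\mathbb R^d$ as $(y_1,\xi_1,\dots,y_{N-1},\xi_{N-1},y_N)$, with $y_i\in\mathbb R^{n_i-1}$ and $\xi_i\in\mathbb R$. Put $\xi_N=1-\sum_{i<N}\xi_i$. Let $P$ have density proportional to $e^{-V}$, where
$$
V=\sum_{i=1}^Nv_i\xi_i\qquad\text{on the polytope }\{\|y_i\|_1\le\xi_i,\ 1\le i\le N\},
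$$
and $V=\infty$ elsewhere. This law is log-concave, and $\min V=0$.

To compute with it, replace $\xi_i$ by $z_i=\xi_i-\|y_i\|_1\ge0$ for $i<N$. Call the new coordinates $w_1,\dots,w_d$. This triangular shift preserves Lebesgue measure and all successive conditional ranks.

Put $w_{d+1}=1-\sum_{k\le d}|w_k|\ge0$, and count it in block $N$. Then
$$
V=\sum_{k=1}^{d+1}a_k|w_k|,
$$
where $a_k=v_i$ for $k$ in block $i$. The sequence $a_k$ is nondecreasing.

**Step 3: Bound the conditional ranks.** Condition on $w_1,\dots,w_{k-1}$, and let $r=1-\sum_{j<k}|w_j|$. The density of $|w_k|$ at $t\in[0,r]$ is proportional to $\phi_k(r-t)$. Here $\phi_k$ is the convolution of the $d+1-k$ functions
$$
s\mapsto e^{-(a_j-a_k)s}\,\mathbf 1\{s>0\},\qquad k<j\le d+1 .
$$
Rescaling the convolution integral shows that $\phi_k(s)/s^{d-k}$ is nonincreasing. Thus $|w_k|$ is stochastically larger than a variable with density proportional to $(r-t)^{d-k}$. In particular,
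$$
\mathbb P(|w_k|\le t\mid w_{<k})\le1-(1-t/r)^{d}\le dt/r .\tag{9}
$$
If $w_k$ is a $y$-coordinate, its conditional law is also symmetric.

Now let $w_k=z_i$. Then $\phi_k$ is proportional to the density of
$$
G=\sum_{j>i}\frac{G_j}{v_j-v_i},
$$
where the $G_j\sim\operatorname{Gamma}(n_j,1)$ are independent. By (8), the mean $m$ of $G$ is at least $2$. Its variance is at most $m^2/N$, and its density is log-concave.

If a mode of $G$ lay below $m/2$, we would have
$$
\mathbb P(m/2\le G\le3m/4)\ge\tfrac12\,\mathbb P(|G-m|\le m/4).
$$
This contradicts Chebyshev's inequality for $N>48$. Hence $\phi_k$ is nondecreasing on $[0,1]$. The conditional density of $z_i$ is therefore nonincreasing, and
$$
\mathbb P(z_i\le t\mid w_{<k})\ge t/r\ge t .\tag{10}
$$

**Step 4: Find a large accepted set.** Let
$$
E=\{1/(8d)\le w_k\le1/(4d)\text{ for all }k\le d\}.
$$
This set lies in the support and has volume $(8d)^{-d}$. On $E$ we always have $r\ge3/4$.

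By (9) and symmetry, each $y$-coordinate has conditional rank in $[1/2,2/3]$. The square of the corresponding standard normal quantile is at most $1/4$. By (9) and (10), each $z$-coordinate has conditional rank in $[1/(8d),1/3]$. Its squared normal quantile is at most $2\log(8d)$.

The Knothe map $T$ from $P$ to $Q_{\rm gau}$ therefore satisfies, on $E$ and for large $d$,
$$
\|T\|^2\le d/4+2N\log(8d)<d/2\le q^2 .
$$
The last inequality follows from $\alpha\le1/2$ and Chebyshev's inequality for $\chi^2_d$.

By (F7), for small $\eta$ we have $\|T_{M_\eta}\|^2<d/2$ on at least half the volume of $E$. Thus $\mathcal J(M_\eta)\ge(8d)^{-d}/2$. Also, $V\ge3v_N/4\ge cd\log d$ on $E$, which proves the sharpness of Theorem 4.2.

**Step 5: Bound the minimum volume.** Let $t=2(d+\ell)$. On $K_t$ we have $\sum_{k\le d}(a_k+t)|w_k|\le2t$. For $k$ in block $i$, (8) and $k\le i(N+3)$ give
$$
a_k+t\ge c\,iN\log N\ge c\,k\log d .
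$$
By Lemma A.1 and the volume formula for a cross-polytope,
$$
\mathcal V\le|K_t|\le\frac{(4t)^d}{d!\prod_{k\le d}(a_k+t)}\le\left(\frac{C(d+\ell)}{d^2\log d}\right)^d .
$$
Hence $\rho(P,Q_{\rm gau},M_\eta)\ge cd\log d/(d+\ell)$. By (1), the log-concave law $(M_\eta)_\#P$ has the same ratio under the Euclidean cost. ∎
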